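# Rigidity theorems for cones without a finite duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex cone has property (B) if two dual linear conic problems over it have equal optimal values whenever both are feasible. Shapiro and Nemirovski observed that polyhedral cones and strictly convex cones have this property, and asked which other cones do. We prove that there are no others among the proper semialgebraic (or o-minimally definable) cones $K$ for which all extreme rays of $K$ and of its dual are exposed. The main step is a theorem about an arbitrary proper cone: with countably many exceptions, every face of dimension at least two whose extreme rays are exposed contains an optimal solution of a problem with a finite duality gap. In particular, a proper hyperbolicity cone with property (B) has only finitely many faces of dimension at least two. We also characterize property (B), without exposedness or definability, for proper cones in $\mathbb{R}\times V$ that are invariant under a compact connected group acting irreducibly on $V$.

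**Key words:** linear conic problems, duality gap, exposed faces, semialgebraic cones, hyperbolicity cones.

## 1 Introduction

Let $K$ be a closed convex cone in a Euclidean space $\mathcal X$ of dimension $n$. A linear conic problem over $K$ has the form

$$(P)\qquad \operatorname{Min}\ \langle c,x\rangle\quad\text{subject to}\quad Ax+b=0,\ \ x\in K,$$

where $A$ maps $\mathcal X$ linearly into another Euclidean space. Its Lagrangian dual is

$$(D)\qquad \operatorname{Max}\ \langle b,y\rangle\quad\text{subject to}\quad A^*y+c\in K^*,$$

where $K^*:=\{s:\langle s,x\rangle\ge0\ \text{for all }x\in K\}$. We speak of a *finite gap* when both problems are feasible and $\operatorname{val}(P)>\operatorname{val}(D)$. Our subject is the following property of the cone, introduced by Shapiro and Nemirovski [12].

(B) No choice of $A$, $b$ and $c$ produces a finite gap.

Polyhedral cones have this property. So do all cones of dimension at most three and all *strictly convex* cones, that is, cones whose nontrivial faces are rays [12]. A further example, noted in [12], is Glineur's cone of geometric optimization [4]. The problem of describing the cones with property (B) was posed in [12]. It asks how far beyond linear programming mere feasibility can replace a constraint qualification.

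Shapiro conjectured that (B) holds exactly when all nontrivial faces of $K$ are polyhedral. Zălinescu [15] disproved both implications in $\mathbb{R}^4$. The preprint [5] states that (B) holds if the nontrivial faces of both $K$ and $K^*$ are polyhedral. That statement conflicts with our results, and Example 3 below is a direct counterexample to it. Another line of work explains failures of duality for a given problem or constraint system; see Tunçel and Wolkowicz [13] and Pataki [7, 8].

We show that in broad classes of cones the familiar sufficient conditions are also necessary. Assume that $K$ is *proper*, that is, pointed and with nonempty interior.

- Consider the faces of $K$ of dimension at least two whose extreme rays are all exposed. All but countably many of them contain an optimal solution of a problem with a finite gap. If $K$ is semialgebraic, or more generally definable, there are only finitely many exceptions (Theorem 1).

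- Suppose that $K$ is definable and that all extreme rays of $K$ and $K^*$ are exposed. Then (B) holds if and only if $K$ is polyhedral or strictly convex. Over every other such cone, two equations suffice to produce a finite gap (Theorem 2).

- Suppose that $K\subset\mathbb{R}\times V$ is invariant under a compact connected group acting irreducibly on $V$. Then (B) holds if and only if distinct nontrivial exposed faces of $K$ meet only at the origin (Theorem 3).

The first result implies that a proper cone defined by a real $p\times p$ linear matrix inequality in at least $p+2$ variables never has property (B). This threshold is sharp for $p\ge2$.

Section 5 shows that neither definability nor either exposedness assumption can be dropped from Theorem 2. For cones outside the classes of Theorems 2 and 3 we obtain necessary conditions and sufficient conditions, but no classification.

## 2 Preliminary results

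Suppose that $\bar x$ is feasible for $(P)$ and $\bar y$ is feasible for $(D)$. Put $\bar s:=A^*\bar y+c$ and $L:=\ker A$. Whenever $Ax+b=0$, we have

$$\langle c,x\rangle-\langle b,y\rangle=\langle A^*y+c,x\rangle. \tag{1}$$

Hence

$$\operatorname{val}(P)-\operatorname{val}(D)=\inf\{\langle s,x\rangle:\ x\in K\cap(\bar x+L),\ s\in K^*\cap(\bar s+L^\perp)\}. \tag{2}$$

Every subspace $L$ and every pair $\bar x\in K$, $\bar s\in K^*$ arise in this way. Thus $K$ has property (B) if and only if $K^*$ has it. Replacing $\mathcal X$ by $\operatorname{span}K$ does not affect (B), since in (2) one may replace $L$ by $L\cap\operatorname{span}K$. By symmetry, neither does factoring out the lineality space. From now on **$K$ is proper and $n\ge2$**. Then $K^*$ is proper as well.

A face of $K$ is *nontrivial* if it differs from $\{0\}$ and $K$, and *maximal* if it is maximal among the faces other than $K$. It is *exposed* if it equals $K\cap s^\perp$ for some $s\in K^*$. An *extreme ray* is a face of dimension one. When we call an extreme ray of a face exposed, we mean exposed in $K$.

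We use several standard facts [10, §18]. A face of a face is a face. Every face $F$ is generated by its extreme rays and satisfies $F=K\cap\operatorname{span}F$. If $F\ne K$, then some nonzero element of $K^*$ vanishes on $F$. Each $x\in K$ lies in the relative interior $\operatorname{ri}F$ of exactly one face $F$, and the radial cone at $x$ is

$$\mathcal R_K(x):=\{h: x+th\in K\text{ for some }t>0\}=K+\mathbb{R}x=K+\operatorname{span}F .$$

Its closure is the tangent cone $T_K(x)$. We write $\Lambda(x):=T_K(x)\cap(-T_K(x))$. Then

$$T_K(x)^*=K^*\cap x^\perp,\qquad \dim\Lambda(x)=n-\dim(K^*\cap x^\perp). \tag{3}$$

*Definable* means definable in an o-minimal expansion of the real field [3]. Semialgebraic sets are examples, as are sets whose description also uses exponentials and real powers [14]. A set described by a first order formula in definable sets is definable, and a countable definable set is finite. The word "countable" includes "finite".

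Let $\Gamma\subset K$ be the set of all optimal solutions of those problems $(P)$ that have a finite gap and satisfy $\dim\ker A=2$. Property (B) implies that $\Gamma$ is empty.

The next proof turns a direction that is tangent but not radial into a gap. It extends the construction of [12, Example 1]. Such directions also play a central role in [7, 13], and a related comparison of $T_K(u)$ with $\operatorname{span}F$ is studied in [11].

**Proposition 1** *Let $F$ be a face of $K$ with $F\cap\Gamma=\emptyset$, and let $u\in F\setminus\{0\}$. Suppose that some $s\in K^*$ vanishes at $u$ but not on all of $F$. Then*

$$T_K(u)\subset K+\operatorname{span}F, \tag{4}$$

*and $\Lambda(u)$ is a proper subspace of $\operatorname{span}F$.*

**Proof.** Choose $\bar x\in F$ with $\langle s,\bar x\rangle>0$. Suppose that some $h\in T_K(u)$ lies outside $K+\operatorname{span}F$. After multiplying $h$ by a small positive number, we have $\langle s,h\rangle<\langle s,\bar x\rangle$. The subspace
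$$L:=\operatorname{span}\{u,\,h-\bar x\}$$
has dimension two, because $s$ vanishes at $u$ and not at $h-\bar x$. Take $A$ with kernel $L$, and put $b:=-A\bar x$ and $c:=s$. Then $\bar x$ is feasible for $(P)$ and $y=0$ is feasible for $(D)$.

Let $x=\bar x+\alpha u+\beta(h-\bar x)$ be feasible for $(P)$. If $\beta>0$, solving for $h$ gives $h\in K+\operatorname{span}F$. Thus $\beta\le0$, and so $\langle c,x\rangle\ge\langle c,\bar x\rangle$. This shows that $\bar x$ is optimal.

If $y$ is feasible for $(D)$, then $A^*y+c$ belongs to $K^*\cap u^\perp$. By (3) it is nonnegative at $h$. Since $Ah+b=0$, identity (1) gives $\langle b,y\rangle\le\langle c,h\rangle$. Therefore
$$\operatorname{val}(D)\le\langle s,h\rangle<\langle s,\bar x\rangle=\operatorname{val}(P),$$
and $\bar x\in\Gamma$. This contradiction proves (4).

Now let $h\in\Lambda(u)$. By (4), $h=x_1+f_1$ and $-h=x_2+f_2$ with $x_i\in K$ and $f_i\in\operatorname{span}F$. Then $x_1+x_2\in K\cap\operatorname{span}F=F$. Hence $x_1\in F$ and $h\in\operatorname{span}F$. The inclusion $\Lambda(u)\subset\operatorname{span}F$ is strict, since $s$ vanishes on $\Lambda(u)$ but not on $F$. ∎

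We also need two sufficient conditions. The first contains [12, Proposition 3].

**Proposition 2** *Property* (B) *holds in each of the following cases.*

(a) *Distinct nontrivial exposed faces of $K$ meet only at the origin.*

(b) *For every nonzero $u\in K$ there is a polyhedral cone $Q_u\supset K$ such that $x+Q_u\subset\mathcal R_K(u)$ for all $x\in K\setminus\mathbb{R}_+u$.*

**Proof.** Suppose that there is a finite gap, and let $\bar x$, $\bar s$ and $L$ be as in (2). Then $\langle\bar s,\bar x\rangle>0$. Slater's condition must fail, so $\bar x+L$ misses the interior of $K$. Separation gives a nonzero $v\in K^*\cap L^\perp$ with $\langle v,\bar x\rangle=0$. By symmetry there is a nonzero $u\in K\cap L$ with $\langle\bar s,u\rangle=0$.

The exposed faces $K\cap v^\perp$ and $K\cap(v+\bar s)^\perp$ are nontrivial and both contain $u$. Only the first contains $\bar x$. This is impossible in case (a).

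In case (b), note that $\bar x\notin\mathbb{R}_+u$, $Au=0$ and $\langle c,u\rangle=0$. Let $z\in Q_u$ satisfy $Az+b=0$. For $0\le t<1$ the point $(1-t)\bar x+tz$ lies in $\mathcal R_K(u)=K+\mathbb{R}u$. Adding a multiple of $u$ makes it feasible for $(P)$ without changing its objective value. Letting $t\to1$ gives $\operatorname{val}(P)\le\langle c,z\rangle$.

Thus the linear program obtained from $(P)$ by replacing $K$ with $Q_u$ is feasible and has value at least $\operatorname{val}(P)$. An optimal solution of its dual is feasible for $(D)$, because $Q_u^*\subset K^*$. Hence $\operatorname{val}(D)\ge\operatorname{val}(P)$, a contradiction. ∎

## 3 The number of faces

The following theorem applies to every proper cone, whether or not it has property (B).

**Theorem 1** *Let $\mathcal F$ be the family of faces $F$ of $K$ such that $\dim F\ge2$, every extreme ray of $F$ is exposed, and $F\cap\Gamma=\emptyset$. Then $\mathcal F$ is countable. If $K$ is definable, then $\mathcal F$ is finite.*

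Proposition 1 forces the extreme rays of a member of $\mathcal F$ to consist of singular points of $K$. We shall show that the singular set has room for only countably many such faces. Let $\mathcal H^r$ denote $r$-dimensional Hausdorff measure, and put

$$\Sigma_r:=\{u\in K:\dim\Lambda(u)\le r\},\qquad 1\le r\le n-1 .$$

The first assertion of the next lemma is a theorem of Anderson and Klee [1]. The counting principle that follows from it was also used by Ma and Sun [6], to restrict the dimensions of faces of a convex body and its polar.

**Lemma 1** *The set $\Sigma_r$ is covered by countably many compact sets of finite $\mathcal H^r$-measure. Consequently, a family of Borel subsets of $\Sigma_r$ is countable if its members have positive $\mathcal H^r$-measure and their pairwise intersections have measure zero.*

**Proof.** Identify $\mathcal X$ with $\mathbb{R}^n$, and let $\Pi$ be the metric projection onto $K$. For $u\in\Sigma_r$, the cone $N:=-(K^*\cap u^\perp)$ has dimension at least $n-r$, and $\Pi$ maps $u+N$ to $u$. Some projection $\pi$ onto $n-r$ of the coordinates maps $\operatorname{span}N$ onto $\mathbb{R}^{n-r}$. Then $\pi(u+N)$ has nonempty interior and contains a rational point $q$. Hence $u\in\Pi(\pi^{-1}(q))$.

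There are countably many affine spaces $\pi^{-1}(q)$, each has dimension $r$, and $\Pi$ is Lipschitz. This gives the required cover $S_1,S_2,\dots$. For each $j$ and $k$, only finitely many members of a family as in the statement meet $S_k$ in measure greater than $1/j$. The second assertion follows. ∎

**Proof of Theorem 1.** Let $\mathcal F_d$ consist of the members of $\mathcal F$ of dimension $d$. A face of a member of $\mathcal F$ belongs to $\mathcal F$ if its dimension is at least two.

For a face $F$, let $\operatorname{ex}F$ be the set of nonzero points on its extreme rays. This is a Borel set, since the extreme points of a compact base of $F$ form a $G_\delta$ set. For $F\in\mathcal F_d$ and $u\in\operatorname{ex}F$, apply Proposition 1 with a vector $s$ exposing $\mathbb{R}_+u$. We obtain

$$\operatorname{ex}F\subset\Sigma_{d-1}\qquad\text{for all }F\in\mathcal F_d. \tag{5}$$

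We prove by induction on $d$ that $\mathcal F_d$ is countable. By Lemma 1, $\Sigma_1$ contains only countably many open rays from the origin. By (5), each member of $\mathcal F_2$ is generated by two of them. This settles $d=2$.

Let $d\ge3$, and suppose that $\mathcal F_2,\dots,\mathcal F_{d-1}$ are countable. Call a set *null* if its $\mathcal H^{d-1}$-measure is zero. We divide $\mathcal F_d$ into two parts.

*Faces for which $\operatorname{ex}F$ is not null.* Let $F$ and $F'$ be distinct members of $\mathcal F_d$. Then $G:=F\cap F'$ is a face of dimension at most $d-1$, and $\operatorname{ex}F\cap\operatorname{ex}F'=\operatorname{ex}G$. If $\dim G\le d-2$, then $G$ is null. If $\dim G=d-1\ge2$, then $\operatorname{ex}G$ lies in the relative boundary of $G$, which is null. By (5) and Lemma 1, this part of $\mathcal F_d$ is countable.

*Faces for which $\operatorname{ex}F$ is null.* The relative boundary $\partial F$ is the union of $\{0\}$, of $\operatorname{ex}F$, and of the faces of $F$ of dimensions $2,\dots,d-1$. By induction there are countably many of these faces. Hence the facets of $F$, that is, its faces of dimension $d-1$, cover $\partial F$ up to a null set.

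We claim that $F$ has at least two facets. It suffices to show that $\partial F\setminus G$ is not null for any face $G\subsetneq F$. Take $e\in\operatorname{ri}F$, and project $\operatorname{span}F$ orthogonally onto $W:=e^\perp\cap\operatorname{span}F$. Since $F$ is pointed, every line in $\operatorname{span}F$ parallel to $e$ meets $F$ in a half-line. Thus $\partial F$ projects onto $W$. The projection is injective on $\operatorname{span}G$, because $e\notin\operatorname{span}G$. So $G$ projects onto a pointed cone, whose complement in $W$ has positive measure. This complement is contained in a Lipschitz image of $\partial F\setminus G$, and the claim follows.

Two distinct facets $G_1,G_2$ of $F$ span distinct hyperplanes of $\operatorname{span}F$. Therefore
$$F=K\cap\operatorname{span}(G_1\cup G_2).$$
Since $G_1,G_2\in\mathcal F_{d-1}$, the second part of $\mathcal F_d$ is countable too. This finishes the induction.

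Finally, let $K$ be definable. In the definition of $\Gamma$ we may restrict $A$ to maps of $\mathcal X$ into itself, so $\Gamma$ is definable. The face having $x$ in its relative interior has span
$$\{h: x\pm th\in K\text{ for some }t>0\},$$
and the conditions defining $\mathcal F$ are of first order. Hence the orthogonal projectors onto the spans of the members of $\mathcal F$ form a definable set. This set is countable and therefore finite. A face is determined by its span, so $\mathcal F$ is finite. ∎

Hyperbolicity cones are semialgebraic, and all their faces are exposed [9]. They include all cones defined by linear matrix inequalities. Theorem 1 therefore gives the following obstruction.

**Corollary 1** *Suppose that $K$ has property* (B) *and that its extreme rays are exposed. Then $K$ has countably many faces of dimension at least two. It has finitely many if it is definable, and in particular if it is a hyperbolicity cone.*

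For matrix inequalities, the number of variables alone can force a gap.

**Corollary 2** *Let $K=\{x\in\mathbb{R}^n:M(x)\succeq0\}$ be proper, where $M(x)=\sum_i x_iM_i$ and the $M_i$ are real symmetric $p\times p$ matrices. If $n\ge p+2$, then* (B) *fails. For every $p\ge2$ there is such a cone with $n=p+1$ that has property* (B).

**Proof.** Let $x_0$ be an interior point of $K$. For every $h$ we have $M(x_0)\pm tM(h)\succeq0$ for small $t>0$, so $M(h)$ vanishes on $\ker M(x_0)$. Removing this common kernel can only decrease $p$. Thus we may assume $M(x_0)\succ0$.

Suppose that (B) holds and $n\ge p+2$. Let $U$ be the set of nonzero boundary points of $K$ that lie in no nontrivial face of dimension at least two. By Corollary 1, $U$ is open in the boundary of $K$.

If $U$ is empty, finitely many supporting hyperplanes cover the boundary, and $K$ is polyhedral. Then $K$ has a chain of faces of dimensions $0,1,\dots,n$. Let $G\subsetneq F$ be two of them, and take $x\in\operatorname{ri}G$ and $x'\in\operatorname{ri}F$. We have $\ker M(x')\subset\ker M(x)$. Equality would give $x-tx'\in K$ for small $t>0$, and hence $x'\in G$. So the rank of $M$ increases strictly along the chain. This gives $n\le p$, a contradiction.

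If $U$ is nonempty, put $g(z):=(z^TM_1z,\dots,z^TM_nz)$ for unit vectors $z\in\mathbb{R}^p$. This is a nonzero element of $K^*$. For $x\in U$, choose a unit vector $z\in\ker M(x)$. Then $K\cap g(z)^\perp$ is a nontrivial face containing $x$, so it equals $\mathbb{R}_+x$. Consider the semialgebraic map that sends $z$ to the unit vector in $K\cap g(z)^\perp$, defined where this face is a ray. Its domain has dimension at most $p-1$. Its image contains the unit vectors of $U$, which form a set of dimension $n-2$. Semialgebraic maps do not increase dimension [3], so $n\le p+1$. This is again a contradiction.

For the last assertion, the inequality
$$\begin{pmatrix}t+\xi&w^T\\ w&(t-\xi)I_{p-1}\end{pmatrix}\succeq0,\qquad (t,\xi,w)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{p-1},$$
defines the Lorentz cone of dimension $p+1$, which is strictly convex. ∎

Under exposedness on both sides, the necessity part of Shapiro's conjecture becomes true if finitely generated faces are replaced by countably generated ones.

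**Corollary 3** *Suppose that $K$ has property* (B) *and that all extreme rays of $K$ and $K^*$ are exposed. Then every nontrivial face of $K$ has countably many extreme rays.*

**Proof.** Let $F$ be a nontrivial face of dimension at least two, and let $u\in\operatorname{ex}F$. The face $K^*\cap u^\perp$ contains a vector exposing $\mathbb{R}_+u$ and a nonzero vector vanishing on $F$. Hence it has dimension at least two, and it determines the ray $\mathbb{R}_+u$. Now apply Corollary 1 to $K^*$. ∎

## 4 Characterizations of property (B)

**Theorem 2** *Let $K$ be a proper definable cone, and suppose that all extreme rays of $K$ and $K^*$ are exposed. Then the following are equivalent.*

(i) *$K$ has property* (B).

(ii) *No problem with $\dim\ker A=2$ has a finite gap.*

(iii) *No problem with $\operatorname{rank}A=2$ has a finite gap.*

(iv) *$K$ is polyhedral or strictly convex.*

The assumptions hold, for instance, whenever $K$ and $K^*$ are both hyperbolicity cones. This includes all homogeneous cones [2]. They also hold for every self-dual semialgebraic cone with exposed extreme rays. In view of Theorem 1, what remains is to examine cones with finitely many faces of dimension at least two.

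**Lemma 2** *Suppose that all extreme rays of $K$ and $K^*$ are exposed and that $\Gamma=\emptyset$. If the number of nontrivial faces of $K$ of dimension at least two is finite and positive, then $K$ is polyhedral.*

**Proof.** We first check that $\mathbb{R}_+g\mapsto K\cap g^\perp$ is a bijection from the extreme rays of $K^*$ onto the maximal faces of $K$. An extreme ray $\mathbb{R}_+g$ is exposed by some $x\in K\cap g^\perp$. So the only elements of $K^*$ that vanish on $K\cap g^\perp$ are multiples of $g$. It follows that this face is maximal and determines the ray. Conversely, let $F$ be maximal. The nonzero face $K^*\cap F^\perp$ has an extreme ray $\mathbb{R}_+g$, and maximality gives $F=K\cap g^\perp$.

Let $F_i=K\cap g_i^\perp$, $i=1,\dots,m$, be the maximal faces of dimension at least two. By assumption $m\ge1$. The polyhedral cone
$$Q:=\{x:\langle g_i,x\rangle\ge0,\ i=1,\dots,m\}$$
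contains $K$. We shall prove that $Q=K$.

Let $u\in\operatorname{ex}F_i$. The ray $\mathbb{R}_+u$ is not a maximal face, so every maximal face containing $u$ is among $F_1,\dots,F_m$. By the bijection above, $K^*\cap u^\perp$ is generated by those $g_j$ for which $u\in F_j$. This has two consequences. First, (3) gives $Q\subset T_K(u)$. Second, a vector exposing $\mathbb{R}_+u$ is not a multiple of $g_i$, and hence

$$\text{every point of }\operatorname{ex}F_i\text{ lies in some }F_j\text{ with }j\ne i. \tag{6}$$

In particular $m\ge2$.

Now let $G$ be any nontrivial face of dimension at least two. It lies in some $F_i$. Choose $u\in\operatorname{ex}G$ and apply Proposition 1 to $G$ and $u$. We get $Q\subset T_K(u)\subset K+\operatorname{span}G$, that is,

$$Q\subset\mathcal R_K(x)\qquad\text{for all }x\in\operatorname{ri}G. \tag{7}$$

Fix $i$ and consider the set
$$\Phi_i:=\{x:\langle g_i,x\rangle=0,\ \langle g_j,x\rangle>0\text{ for all }j\ne i\}.$$
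It is convex and open in the hyperplane $g_i^\perp$. It contains $\operatorname{ri}F_i$, because $F_i$ is contained in no other $F_j$. Thus $K\cap\Phi_i$ is a nonempty closed subset of $\Phi_i$.

This subset is also open in $\Phi_i$. Indeed, let $x\in K\cap\Phi_i$. By (6), $x$ is nonzero and lies on no extreme ray. Hence (7) applies to $x$ and gives $\Phi_i-x\subset\mathcal R_K(x)$. Since $\Phi_i-x$ is a neighborhood of the origin in $g_i^\perp$, the cone $\mathcal R_K(x)$ contains $g_i^\perp$. By convexity, $K$ contains a neighborhood of $x$ in $g_i^\perp$.

As $\Phi_i$ is connected, it lies in $K$. So does its closure $Q\cap g_i^\perp$. This holds for every $i$, and therefore the whole boundary of $Q$ lies in $K$.

Finally, $g_1$ and $g_2$ are linearly independent, so we can choose $h$ with $\langle g_1,h\rangle=1$ and $\langle g_2,h\rangle=-1$. The line with direction $h$ through any point of $Q$ meets $Q$ in a bounded segment. Its endpoints are boundary points of $Q$, and hence lie in $K$. Thus $Q\subset K$. ∎

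**Proof of Theorem 2.** Clearly (i) implies (ii) and (iii). Condition (iv) implies (i), by linear programming duality and Proposition 2(a).

Suppose that (ii) holds. Then $\Gamma=\emptyset$, and by Theorem 1 there are finitely many nontrivial faces of dimension at least two. If there are none, $K$ is strictly convex. Otherwise $K$ is polyhedral by Lemma 2. Thus (ii) implies (iv).

By (2), condition (iii) for $K$ is condition (ii) for $K^*$. The cone $K^*$ satisfies the assumptions of the theorem. By what we have proved, it then has property (B), and hence so does $K$. ∎

A continuous group of symmetries can take the place of both definability and exposedness.

**Theorem 3** *Let $\mathcal X=\mathbb{R}\times V$ with $\dim V\ge2$. Let $\mathcal G$ be a compact connected group of orthogonal transformations of $\mathcal X$ that fixes the first factor pointwise and acts irreducibly on $V$. Then a proper $\mathcal G$-invariant cone $K$ has property* (B) *if and only if its distinct nontrivial exposed faces meet only at the origin.*

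**Proof.** Sufficiency is Proposition 2(a). For necessity, put $e:=(1,0)$. The average of an interior point of $K$ over $\mathcal G$ is an interior point fixed by $\mathcal G$, so it is a nonzero multiple of $e$. Replacing $K$ by $-K$ if necessary, we may assume $e\in\operatorname{int}K$. The same argument for $K^*$ then gives $e\in\operatorname{int}K^*$.

Suppose that (B) holds and that two distinct nontrivial exposed faces share a point $u\ne0$. Their intersection is an exposed face, and it is strictly contained in one of them, say in $F=K\cap v^\perp$ with $v\in K^*\setminus\{0\}$. Proposition 1 gives $\Lambda(u)\subset\operatorname{span}F$.

Let $Z$ belong to the Lie algebra of $\mathcal G$. For $x\in K$ the curve $t\mapsto\exp(tZ)x$ stays in $K$, so $Zx\in\Lambda(x)$. In particular $Zu\in\operatorname{span}F$. For $x\in F$, (3) gives $\langle v,Zx\rangle=0$, and by linearity this holds for all $x\in\operatorname{span}F$. Taking $x=Zu$, we obtain

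$$\langle v,Z^2u\rangle=0. \tag{8}$$

The Lie algebra is nonzero and consists of skew-symmetric maps. Let $Z_1,\dots,Z_k$ be an orthonormal basis of it for the trace scalar product, and form the Casimir operator $\Omega:=-\sum_i Z_i^2$. This operator is symmetric, positive semidefinite and nonzero, and $\Omega e=0$. It does not depend on the orthonormal basis, so it commutes with $\mathcal G$. By irreducibility it acts on $V$ as a scalar $\lambda>0$. Now (8) gives

$$0=\langle v,\Omega u\rangle=\lambda\big(\langle v,u\rangle-\langle v,e\rangle\langle e,u\rangle\big)=-\lambda\langle v,e\rangle\langle e,u\rangle .$$

The right side is negative, because $e$ is interior to both $K$ and $K^*$. This is a contradiction. ∎

Theorem 3 covers every proper cone of symmetric $p\times p$ matrices, $p\ge2$, that is invariant under orthogonal conjugation. Here $V$ is the space of matrices of trace zero. It also covers the epigraph of every norm on $p\times q$ matrices, $\max\{p,q\}\ge3$, that depends only on the singular values. If the extreme rays of such a cone are exposed, the criterion reduces to strict convexity.

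## 5 Discussion of the assumptions

Our first example shows that exposedness is needed on both sides in Theorem 2, and that it is needed in Corollary 1.

**Example 1** Let $C:=\{x\in\mathbb{R}^4:x_4\ge\|(x_1,x_2,x_3)\|\}$ be the Lorentz cone, let $H:=\{x:x_1\ge0\}$, and put $K:=C\cap H$. For nonzero $u\in K$, the cone $T_C(u)$ is a half-space or the whole space. So $Q_u:=H\cap T_C(u)$ is polyhedral. Every $x\in K\setminus\mathbb{R}_+u$ is interior to $T_C(u)$, and hence
$$x+Q_u\subset H\cap\operatorname{int}T_C(u)\subset H\cap\mathcal R_C(u)\subset\mathcal R_K(u).$$
By Proposition 2(b), $K$ has property (B), and therefore so does $K^*$.

Both cones are semialgebraic, and neither is polyhedral or strictly convex. The cone $K$ is defined by a linear matrix inequality, so its extreme rays are exposed. Thus each of $K$ and $K^*$ satisfies one of the two exposedness assumptions of Theorem 2, and the conclusion fails for both. Moreover, $K^*$ has a continuum of two-dimensional faces, namely $K^*\cap u^\perp$ for $u=(0,\cos\theta,\sin\theta,1)$.

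Definability cannot be dropped from Theorem 2 either, and "countably many" cannot be improved in Theorem 1 or Corollary 3.

**Example 2** Let $\varphi$ be the even convex function on $[-1,1]$ that equals $\xi^2$ at $0$ and at the points $\pm1/k$, $k\ge1$, and is affine between consecutive such points. Then $\xi^2\le\varphi(\xi)\le4\xi^2$. Let $K\subset\mathbb{R}^4$ be generated by $S\times\{1\}$, where
$$S:=\{(\xi,\eta,\zeta):\ |\xi|\le1,\ \eta\ge0,\ \zeta\ge0,\ \varphi(\xi)\le\eta+\zeta\le1\}.$$
Put $u_0:=(0,0,0,1)$. Near any point $u\in K\setminus\mathbb{R}_+u_0$, the cone $K$ is described by finitely many linear inequalities. So the condition of Proposition 2(b) holds at $u$ with $Q_u=\mathcal R_K(u)$.

At $u_0$ the tangent cone is $\{\eta\ge0,\ \zeta\ge0\}$, and all its points with $\eta+\zeta>0$ are radial. Every point of $K\setminus\mathbb{R}_+u_0$ has $\eta+\zeta>0$. So the condition holds with $Q_{u_0}=T_K(u_0)$, and $K$ has property (B).

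The ray $\mathbb{R}_+u_0$ is exposed by $\eta+\zeta$. The other extreme rays of $K$ are exposed because $K$ is locally polyhedral along them. An extreme ray of $K^*$ is an extreme ray of $T_K(u)^*$ for some nonzero $u\in K$, and so it is normal to a facet of the polyhedral cone $T_K(u)$. By the description above, it is then normal to a facet of $K$, and hence exposed. Nevertheless, $K$ has infinitely many facets, and its facet $\{\eta=0\}\cap K$ has infinitely many extreme rays.

The last example shows that the finiteness condition of Corollary 1 is not sufficient for (B).

**Example 3** Let
$$K:=\{x\in\mathbb{R}^3_+\times\mathbb{R}:\ x_1x_2x_3\ge|x_4|^3\}.$$
By the inequality of arithmetic and geometric means,
$$K^*=\{s\in\mathbb{R}^3_+\times\mathbb{R}:\ 27s_1s_2s_3\ge|s_4|^3\},$$
which is linearly isomorphic to $K$. The equality case shows that every boundary point of $K$ with $x_4\ne0$ lies on an exposed ray. The remaining nontrivial faces are the three coordinate rays and three coordinate quadrants in $\mathbb{R}^3_+\times\{0\}$, and these are exposed too. Theorem 2 therefore guarantees a finite gap with two equations. An instance is

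$$\operatorname{Min}\ x_2\quad\text{subject to}\quad x_3=0,\ \ x_2+x_4-1=0,\ \ x\in K .$$

Here $x_3=0$ forces $x_4=0$, so the optimal value is $1$. The dual maximizes $-y_2$ subject to $(0,1+y_2,y_1,y_2)\in K^*$. It is feasible, and its constraint forces $y_2=0$, so its value is $0$.

All nontrivial faces of $K$ and $K^*$ are polyhedral, so this example contradicts [5, Theorem 5]. The argument there rests on [5, Theorem 2], whose proof computes the dual of $\mathcal R_K(x)\cap\ker A$ by a formula for closed cones. The radial cone need not be closed.
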